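# Proximal causal inference in feedback systems without nonlinearity: identification up to an orthogonal group

Claude

*Autonomous unpublished manuscript*

## Abstract

Min, Zhang and Luo (2025) identify the reciprocal effects of two confounded variables from two proxies, provided that each proxy has a nonlinear regression on the other proxy and the covariates. We ask whether nonlinearity is still needed when the feedback loop has more members. We study linear systems with $p$ primary variables, unrestricted feedback, $d$ confounders, $m$ proxies and uncorrelated errors. When the number of proxies exceeds the Ledermann bound, the effects compatible with the observed covariance generically form exactly one orbit of an orthogonal group acting in dimension $p+d-m$. With one proxy per variable and one confounder, a loop of three or more variables is therefore identified up to two explicit candidates. With two or more confounders, a continuum remains however large the loop is. Certain one-way violations of the exclusion restrictions are point identified. For one confounder, we give a closed-form estimator that uses nonlinearity only to choose between the two candidates. If the nonlinearity has strength $\tau\gg n^{-1/2}$, its error is of order $n^{-1/2}$. With two variables, or with several confounders, no estimator improves on $n^{-1/2}/\tau$.

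## 1 Introduction

Many observational studies concern variables that influence one another, such as prices and quantities or interacting health behaviours. When these variables also share an unmeasured cause, their association mixes forward effects, reverse effects and confounding. Proximal methods remove confounding with the help of noisy measurements of the confounder (Kuroki and Pearl, 2014; Miao et al., 2018), but they were designed for effects that run in one direction.

Most methods for reciprocal effects use some valid instruments (Xie et al., 2024; Deng et al., 2026) or non-Gaussianity (Tramontano et al., 2024; Mo and Zhao, 2026). Min et al. (2025) instead give each of two primary variables a proxy that affects it directly and is itself confounded. Their bidirectional two-stage least squares (Bi-TSLS) estimator obtains the missing instrument from a nonlinear regression of one proxy on the other and the covariates. It is not clear whether feedback itself creates this need for nonlinearity, or only the smallness of the loop. A parameter count suggests the latter. With $p$ variables, one proxy each and a fixed number of confounders, there are about $p^2$ parameters and $2p^2$ covariances.

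Existing results on covariances do not settle the question. Uncorrelated errors have long been used to identify simultaneous equations (Leamer, 1981; Hausman and Taylor, 1983). Without confounders or instruments they leave a rotation of the shocks undetermined (Rubio-Ramírez et al., 2010), which valid instruments restrict (Angelini and Fanelli, 2019). Drton et al. (2011) found a two-point ambiguity for unconfounded directed cycles. The closest general tool for confounded systems is the latent-factor half-trek criterion of Barber et al. (2022). It certifies that effects are rational functions of the covariance, and does not describe the identified set when they are not.

We compute this set exactly. The model has a symmetry that the parameter count misses, and with enough proxies this symmetry is the only obstruction. With one proxy per variable, it is a single reflection for one confounder and a continuous group for several. This distinction also determines the statistical cost of weak nonlinearity.

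Section 2 gives the identification results and treats violations of the exclusion restrictions. Section 3 presents the estimator and the convergence rates. Section 4 works through an example, and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2 Methodology

### 2.1 Background and preliminaries

We observe $n$ independent copies of primary variables $X\in\mathbb R^p$, proxies $Z\in\mathbb R^m$ and covariates $V$. The confounder $U\in\mathbb R^d$ is unmeasured. Covariates enter the equations linearly and are uncorrelated with the errors, so we replace $X$, $Z$ and $U$ by their residuals from linear regression on $(1,V)$. The model is

$$
X=BX+\Delta Z+\Gamma U+\epsilon_x,\qquad Z=\Lambda U+\epsilon_z, \tag{1}
$$

subject to the following conditions.

- **(C1)** The vectors $U,\epsilon_x,\epsilon_z$ are mutually uncorrelated. Their covariance matrices are $I_d$, $\Omega=\operatorname{diag}(\omega_j)$ and $\Psi=\operatorname{diag}(\psi_i)$, with $\omega_j,\psi_i>0$.
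- **(C2)** The matrix $B$ of causal effects has zero diagonal, and $I-B$ is invertible.
- **(C3)** For a known $k\le\min(p,m)$, we have $\Delta_{jj}=\alpha_j\ne0$ for $j\le k$. All other entries of $\Delta$ are zero.

Thus $k$ variables have a proxy of their own, and $m-k$ proxies affect no primary variable. No effect in $B$ is assumed absent. Throughout, $m>d\ge1$ and $m-k\le d$. We write

$$
r=d-(m-k),\qquad \ell=p-k+r=p+d-m .
$$

We call the design *paired* if $k=m=p$, in which case $\ell=d$. Min et al. (2025) study the paired design with $p=2$ and $d=1$. Their identification theorem does not need $\Omega$ to be diagonal, although their causal diagram and simulations have this property. Diagonal $\Omega$ says that $U$ accounts for all confounding, and our results depend on it.

Let $\mathcal B$ be the set of effect matrices belonging to parameter values that satisfy (C1)–(C3) and reproduce the covariance of $(X,Z)$. If $(U,\epsilon_x,\epsilon_z)$ is normal and independent of $V$, then $\mathcal B$ is the identified set for the entire observed distribution. We impose stability, meaning spectral radius below one, only where stated.

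A statement holds *generically* if it holds outside the zero set of a nonzero polynomial in $(\Delta,\Gamma,\Lambda,\Omega,\Psi)$. This exceptional set does not involve $B$, so generic statements cover sparse and acyclic systems too.

### 2.2 Identification under the feedback model

The structural residuals

$$R=(I-B)X-\Delta Z=\Gamma U+\epsilon_x$$

are correlated with the proxies only through $U$. We collect all observed linear combinations that appear to have this property. For $\Lambda$ of rank $d$, define

$$
\mathcal N=\{\eta\in\operatorname{span}(X,Z):\ \operatorname{cov}(Z,\eta)=\Lambda\,a(\eta)\text{ for some }a(\eta)\in\mathbb R^d\},
$$

$$
Q(\eta,\eta')=\operatorname{cov}(\eta,\eta')-a(\eta)^\top a(\eta'),\qquad L=\mathcal N\cap\operatorname{span}(X).
$$

The form $Q$ subtracts the apparent contribution of the confounder from the covariance, and it is indefinite. The space $L$ consists of the combinations of primary variables alone that look like measurements of $U$. These objects depend only on the observed covariance and $\Lambda\Lambda^\top$.

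Suppose that $Q$ is nondegenerate on $L$. Let $\mathcal G$ be the group of linear maps of $L$ that preserve $Q$, extended to $\mathcal N$ as the identity on the $Q$-orthogonal complement $L^\perp$. Applying $g\in\mathcal G$ to each residual changes only its coefficients on $X$, so that

$$gR=A_gX-\Delta Z$$

for some matrix $A_g$. For a matrix $A$ with no zero diagonal entry, put $b(A)=I-\operatorname{diag}(A)^{-1}A$. The *orbit* of $B$ is the set of all $b(A_g)$ that are defined.

Call a pair of integers $\nu>s\ge0$ *rigid* if $s=0$, or $(\nu,s)=(3,1)$, or

$$(\nu-s)^2>\nu+s .$$

This inequality is the bound of Ledermann (1937). Every pair with $\nu\ge2s+1$ is rigid.

**Theorem 1.** *In model (1), generically $\dim L=\ell$, the form $Q$ is nondegenerate on $L$, and the following hold.*

1. *The orbit of $B$ is contained in $\mathcal B$ and has dimension $\ell(\ell-1)/2$. The map $g\mapsto b(A_g)$ is at most $2^{p-k}$-to-one.*
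2. *If $(m,d)$ is rigid, then $\mathcal B$ equals the orbit of $B$.*
3. *In the paired design with $(p-d)^2<p+d$, the set $\mathcal B$ has strictly larger dimension than the orbit.*

The group $\mathcal G$ differs from the familiar rotation of latent factors, which changes $\Lambda$ and leaves $B$ fixed. Here $\Lambda$ is fixed and the causal effects move. Each confounder adds one dimension to the space on which the group acts, and each proxy removes one.

In a paired design, adding a variable also adds a proxy, so the ambiguity never shrinks. For $p=100$ and $d=2$ there are 20,100 covariances and 10,599 parameters after removing the factor rotation. Nevertheless, a curve of effect matrices fits the covariance exactly. If $B$ is stable, so are the nearby points of this curve.

For one confounder, the group has two elements. Write $\lambda$ and $\gamma$ for the vectors $\Lambda$ and $\Gamma$, and set

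$$
T=\Big(1+\sum_j\frac{\lambda_j^2}{\psi_j}\Big)^{-1},\qquad t_j=\frac{T\lambda_j}{\psi_j\alpha_j},\qquad u=\Omega t-T\gamma,\qquad N=t^\top\Omega t-2T\,t^\top\gamma-T .
$$

**Corollary 1.** *Consider the paired design with $d=1$ and $p\ge3$. Suppose that $N$ and all $\lambda_j$ and $u_j$ are nonzero, and let*

$$
A^\dagger=\Big(I-\frac{2ut^\top}{N}\Big)(I-B). \tag{2}
$$

*If $A^\dagger$ has a zero diagonal entry, then $\mathcal B=\{B\}$. Otherwise $\mathcal B$ has exactly two elements, $B$ and its twin $B^\dagger=b(A^\dagger)$. If $B$ is stable and $N\prod_jA^\dagger_{jj}>0$, then $B$ is the only stable element of $\mathcal B$.*

For $p=2$, Theorem 1(3) gives a continuum. Hence, among paired designs with one confounder, the bidirectional loop is the only one for which second moments generically leave more than two candidates. The use of stability to choose among equivalent cyclic models goes back at least to Lacerda et al. (2008).

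### 2.3 Sensitivity analysis for model (1)

Min et al. (2025) allow each proxy to enter the other equation, and they treat the resulting coefficients as sensitivity parameters supplied by the analyst. In a larger loop, some violations can be learned from the data.

Start from the paired design and keep $\Delta_{jj}\ne0$. Allow equation $j$ also to contain the proxies in a specified set $F_j$, with unknown coefficients $\Delta_{ji}$, $i\in F_j$. Define $\mathcal B$ and the orbit as before, within this larger model.

**Proposition 1.** *Suppose that $(q,d)$ is rigid for some $q\le p$, that $F_j$ is empty for $j\le q$, and that*

$$F_j\subset\{1,\dots,j-1\},\qquad |F_j|\le j-1-d\qquad(j>q).$$

*Then generically $\mathcal B$ equals the orbit of $B$, and every ratio $\Delta_{ji}/\Delta_{jj}$ is point identified.*

For example, with four variables and one confounder, two of the first three proxies may enter the fourth equation without any further loss of identification. The ratios are identified even when $d\ge2$ and $B$ is not.

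Some restriction to one-way violations is needed. Suppose that equations 1 and 2 may both contain exactly $Z_1$ and $Z_2$. By Lemma S1, every small rotation of $(R_1/\sqrt{\omega_1},R_2/\sqrt{\omega_2})$ then gives another model with the same covariance, whatever the value of $p$.

## 3 Estimation

We first consider the paired design with $d=1$ and $p\ge3$. Let $M$ be a chosen function of $(Z_2,\dots,Z_p,V)$ that is uncorrelated with $\epsilon_x$ and $\epsilon_{z,1}$. Every square-integrable function qualifies under conditional mean restrictions of the kind used by Min et al. (2025):

$$\mathbb E(\epsilon_x\mid Z,U,V)=0,\qquad \mathbb E(\epsilon_{z,1}\mid Z_2,\dots,Z_p,U,V)=0 .$$

Let $\tilde M$ be the residual of $M$ on $(1,V,Z_2,\dots,Z_p)$, and put $\kappa=\operatorname{cov}(Z_1,\tilde M)$. The condition $\kappa\ne0$ corresponds to the first-stage condition of Bi-TSLS, and we need it for one proxy only.

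For a symmetric matrix $C$, define $x=\operatorname{tri}(C)$ by the classical triad formula

$$x_1=|C_{12}C_{13}/C_{23}|^{1/2},\qquad x_j=C_{1j}/x_1\quad(j>1).$$

If $C_{ij}=y_iy_j$ for $i\ne j$ and $y_1y_2y_3\ne0$, then $\operatorname{tri}(C)=\pm y$.

**Algorithm 1** (estimation of $B$; all moments are sample moments).

1. With $\Sigma_Z=\operatorname{var}(Z)$, compute $\lambda=\operatorname{tri}(\Sigma_Z)$, $K=\lambda^\top\Sigma_Z^{-1}$ and $T=1-K\lambda$.
2. Regress $X$ on $Z$ to obtain the coefficient matrix $\Pi$. Compute $H=\operatorname{var}(\Pi^{-1}X-Z)$.
3. Compute $h=HK^\top$, $N_0=Kh-T$ and $v=\operatorname{tri}(hh^\top-N_0H)$. Form
$$\xi^\pm=(\pm v-h)/N_0,\qquad A^\pm=(I+\xi^\pm K)\Pi^{-1}.$$
4. Compute $\phi^\pm=\operatorname{cov}(A^\pm X-Z,\tilde M)-\kappa\,\xi^\pm/\lambda_1$. Return $\hat B=b(A^\pm)$ for the sign with the smaller $\|\phi^\pm\|$. Return zero if a required operation is undefined.

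Treating the proxies as valid instruments would give $b(\Pi^{-1})$. Step 3 makes a rank-one correction to $\Pi^{-1}$, and $M$ enters only in the choice of a sign.

**Proposition 2.** *Let the parameter lie in a compact set $\Theta$ on which the assumptions of Corollary 1 hold and $1+t^\top\gamma\ne0$. Suppose that the observed variables and $M$ have fourth moments at most $C_0$, and that $\operatorname{var}(V)\succeq C_0^{-1}I$. If $\kappa\ne0$, then for all $x>0$,*

$$
\operatorname{pr}\big(\|\hat B-B\|>x\,n^{-1/2}\big)\le \frac{C}{x^2}+\frac{C}{n\kappa^2},
$$

*where $C$ depends only on $\Theta$, $C_0$ and the dimensions. For each fixed distribution of this kind, $n^{1/2}(\hat B-B)$ is asymptotically normal, with a covariance that does not depend on the choice of $M$.*

To compare designs, we introduce a nonlinearity of adjustable strength. Let $V\sim N(0,I_d)$, let $M\in\mathbb R^d$ have coordinates $(V_i^2-1)/\sqrt2$, and set

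$$U=U_0+\tau M .$$

Here $(U_0,\epsilon_x,\epsilon_z)$ is centred normal, independent of $V$, and has the covariances in (C1). After rescaling $U$, this is a case of model (1) that satisfies the conditional mean restrictions above. Write $\theta=(B,\Delta,\Gamma,\Lambda,\Omega,\Psi)$, and let $\tau=\tau_n>0$ be known and tend to zero.

**Theorem 2.** *Consider the paired design and a generic parameter $\theta_0$.*

1. *Suppose that $p=2$ or $d\ge2$, and that $n^{1/2}\tau_n\to\infty$. On any sufficiently small neighbourhood $\Theta$ of $\theta_0$, some estimator of $B$ has error $O_p(n^{-1/2}/\tau_n)$ uniformly. There is also $c>0$ such that, for all large $n$, every estimator $\check B$ satisfies*
$$\sup_{\theta\in\Theta}\operatorname{pr}_\theta\big(\|\check B-B\|\ge c\,n^{-1/2}/\tau_n\big)\ge c .$$
2. *Suppose that $d=1$, $p\ge3$, and $\theta_0$ has a twin $\theta^\dagger$. If $n^{1/2}\tau_n\to\infty$, Algorithm 1 has error $O_p(n^{-1/2})$ uniformly on small neighbourhoods of $\theta_0$ and $\theta^\dagger$. If $n^{1/2}\tau_n$ is bounded, no estimator is consistent at both points.*

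The first rate is the usual rate for weak instruments (Staiger and Stock, 1997). In the bidirectional model it cannot be avoided, even if the errors are known to be independent and normal. A third variable with its own proxy removes the factor $1/\tau_n$, although nothing is assumed about its causal links to the first two.

## 4 Numerical illustration

Take $p=3$, $d=1$, and independent standard normal $U$, $\epsilon_{z,j}$ and $\epsilon_{x,j}$. Let

$$
Z_j=U+\epsilon_{z,j},\qquad X_j=Z_j+\tfrac12U+\epsilon_{x,j}.
$$

No primary variable affects another. Here $T=t_j=1/4$, $u_j=1/8$ and $N=-1/4$, so $A^\dagger=I+\tfrac14\mathbf 1\mathbf 1^\top$. The twin has the same proxy equations and

$$
X_j=-\tfrac15\sum_{i\ne j}X_i+\tfrac45Z_j+\tfrac32U+\tfrac45\epsilon_{x,j}.
$$

Both systems are stable, and both give

$$
\operatorname{var}(Z)=I+\mathbf 1\mathbf 1^\top,\qquad \operatorname{cov}(X,Z)=I+\tfrac32\mathbf 1\mathbf 1^\top,\qquad \operatorname{var}(X)=2I+\tfrac94\mathbf 1\mathbf 1^\top .
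$$

By Corollary 1, this distribution implies that the six effects are either all $0$ or all $-1/5$.

Now raise the variance of $\epsilon_{x,j}$ in the first system to $8$. Then $u_j=15/8$ and $N=17/16$, and all six effects of the twin equal $15/2$. The twin is unstable, so stability identifies $B$ in this fully Gaussian model.

## 5 Conclusion

The amount of nonlinearity needed in a linear proximal feedback model is governed by an orthogonal group. With one confounder and at least three paired variables, nonlinearity has only to settle a binary choice, and stability sometimes settles it instead. With two variables or several confounders, nonlinearity must locate a point on a continuum, and its weakness slows every estimator.

We have taken $d$ as known and attached at most one proxy to each variable, apart from the violations in Section 2.3. We have not determined $\mathcal B$ in the boundary cases $(m-d)^2=m+d$ with $d\ge2$. Algorithm 1 also ignores the overidentifying restrictions available when $p>3$, which could be used for testing and for greater efficiency.

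# Supplementary Material

## S1 Three lemmas

We assume throughout that any $d$ rows of $\Lambda$ are linearly independent, which holds generically. Put $\Sigma_Z=\Lambda\Lambda^\top+\Psi$ and

$$
T=(I+\Lambda^\top\Psi^{-1}\Lambda)^{-1},\qquad K=\Lambda^\top\Sigma_Z^{-1}=T\Lambda^\top\Psi^{-1},\qquad \hat U=KZ .
$$

Then $K\Lambda=I-T$ and $\operatorname{cov}(Z,\hat U)=\Lambda$.

We have $\operatorname{span}(X,Z)=\operatorname{span}(R)\oplus\operatorname{span}(Z)$ and $\mathcal N\cap\operatorname{span}(Z)=\operatorname{span}(\hat U)$. Hence the coordinates of $(R,\hat U)$ form a basis of $\mathcal N$. In this basis, $Q$ has the matrix

$$
\begin{pmatrix}\Omega&-\Gamma T\\-T\Gamma^\top&-T\end{pmatrix}. \tag{S1}
$$

A nonzero vector $K^\top c=\Psi^{-1}\Lambda Tc$ has at most $d-1<m-1$ zero entries. Therefore

$$
Z_j\notin\mathcal N\quad\text{for every }j. \tag{S2}
$$

Call $R^*=(R_1^*,\dots,R_p^*)\in\mathcal N^p$ a *frame* if its coordinates are $Q$-orthogonal and $Q(R_j^*,R_j^*)>0$ for all $j$.

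**Lemma S1.** *If another parameter value gives the same observed covariance and the same $\Lambda\Lambda^\top$, then $(I-B^*)X-\Delta^*Z$ is a frame. Conversely, let $R^*=A^*X-\Delta^*Z$ be a frame. Then $A^*$ is invertible. If $A^*$ has no zero diagonal entry, then $b(A^*)$ and $\operatorname{diag}(A^*)^{-1}\Delta^*$ are the effect and proxy coefficient matrices of a model satisfying (C1) and (C2) with the same covariance.*

*Proof.* The first claim is (S1) applied to the other parameter value, which has the same $\mathcal N$ and $Q$.

For the converse, suppose that $c^\top A^*=0$ with $c\ne0$. Then $c^\top R^*$ lies in $\operatorname{span}(\hat U)$, where $Q$ is negative definite. But $Q(c^\top R^*,c^\top R^*)>0$, a contradiction.

Now rescale the rows so that $A^*$ has unit diagonal. Let $\Gamma^*$ have rows $a(R_j^*)^\top$, and let $\omega_j^*=Q(R_j^*,R_j^*)$. By definition,

$$\operatorname{cov}(Z,R^*)=\Lambda\Gamma^{*\top},\qquad \operatorname{var}(R^*)=\Gamma^*\Gamma^{*\top}+\Omega^* .$$

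These are the covariances in the starred model, and $X=(A^*)^{-1}(R^*+\Delta^*Z)$. ∎

Let $\mathcal V(\nu,s)$ be the set of real symmetric $\nu\times\nu$ matrices of rank at most $s$. Its dimension is $D(s)=\nu s-s(s-1)/2$. Call a polynomial *nontrivial* if it does not vanish identically on $\mathcal V(\nu,s)$.

The set $\mathcal V(\nu,s)$ is the image of the polynomial map $(F,J)\mapsto FJF^\top$, with $F\in\mathbb R^{\nu\times s}$ and $J$ symmetric. So products of nontrivial polynomials are nontrivial. Since definite matrices $J$ form open sets, a nontrivial polynomial is nonzero at some positive semidefinite point and at some negative semidefinite point of $\mathcal V(\nu,s)$.

We use two standard facts about semialgebraic sets (Bochnak et al., 1998). Zariski closure preserves dimension. A semialgebraic map whose nonempty fibres have dimension at least $e$ lowers dimension by at least $e$, and one with finite fibres preserves dimension.

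For positive semidefinite matrices, the next lemma is due to Bekker and ten Berge (1997). We need arbitrary signature, so we give a dimension count in the same spirit.

**Lemma S2.** *Let $(\nu,s)$ be rigid. There is a nontrivial polynomial $f$ such that any $S\in\mathcal V(\nu,s)$ with $f(S)\ne0$ has nonzero principal $s\times s$ minors and is the only element of $\mathcal V(\nu,s)$ with its off-diagonal entries. For $s=1$, one may take $f=\prod_jS_{jj}$.*

*Proof.* The case $s=0$ is immediate. For $s=1$, use $S_{ii}=S_{ij}S_{ih}/S_{jh}$ with $i,j,h$ distinct. In the remaining cases, rigidity is equivalent to $D(s)<\nu(\nu-1)/2$.

Let $\mathcal S$ be the set of $S\in\mathcal V(\nu,s)$ with nonzero principal $s\times s$ minors for which some $S^*\ne S$ in $\mathcal V(\nu,s)$ has the same off-diagonal entries. It suffices to prove $\dim\mathcal S<D(s)$. A nontrivial polynomial then vanishes on $\mathcal S$, and we multiply it by the principal minors.

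Write $S=F_1J_1F_1^\top$ and $S^*=F_2J_2F_2^\top$. Here $J_1,J_2$ are diagonal sign matrices, and $F_1,F_2$ have full column ranks $s$ and $s^*\le s$. There are finitely many choices of $(s^*,J_1,J_2)$, so fix one. With $F=(F_1,F_2)$ and $J=\operatorname{diag}(J_1,-J_2)$, the matrix $FJF^\top$ is diagonal and nonzero.

We claim that $F$ has rank $\nu$. Let $I_0$ index the zero diagonal entries of $FJF^\top$, and let the corresponding rows of $F$ span a space $E$ of dimension $e$. Every row of $F$ is $J$-orthogonal to $E$. The other $\nu-|I_0|\ge1$ rows are mutually orthogonal and non-isotropic, hence independent modulo $E$. Therefore

$$e+1\le\operatorname{rank}F\le\dim E^\perp=s+s^*-e,$$

which gives $e<s$. Any $s$ rows of $F_1$ are independent. So $|I_0|<s$ and the rows in $I_0$ are independent, proving the claim.

At a matrix of full row rank, the map $F\mapsto FJF^\top$ is a submersion onto the symmetric matrices. The matrices $F$ under consideration therefore form a set of dimension at most $\nu(s+s^*)-\nu(\nu-1)/2$. The group $O(J_1)\times O(J_2)$ acts freely on this set without changing $S$, and it has dimension $s(s-1)/2+s^*(s^*-1)/2$. The resulting matrices $S$ thus form a set of dimension at most

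$$D(s)+D(s^*)-\nu(\nu-1)/2<D(s),$$

because $D(s^*)\le D(s)$. ∎

When $Q$ is nondegenerate on $L$, let $P$ be the $Q$-orthogonal projection onto $L$. Write

$$w_j=PR_j,\qquad S=\big(Q(w_i,w_j)\big)_{i,j\le k}.$$

For $j>k$ we have $w_j=R_j$. Thus $w_1,\dots,w_k$ lie in the orthogonal complement of $R_{k+1},\dots,R_p$ within $L$. If $\dim L=\ell$, this complement has dimension $r$, so $S\in\mathcal V(k,r)$. If moreover $S$ has rank $r$, then $w_1,\dots,w_p$ span $L$.

**Lemma S3.** *Let $f$ be any nontrivial polynomial on $\mathcal V(k,r)$. Generically, $\dim L=\ell$, the form $Q$ is nondegenerate on $L$, and $f(S)\ne0$.*

*Proof.* Let $K_i$ be the $i$th column of $K$. The combination $x^\top R+c^\top\hat U$ lies in $L$ exactly when $\Delta^\top x=K^\top c$, that is,

$$
K_i^\top c=0\quad(i>k),\qquad x_j=\alpha_j^{-1}K_j^\top c\quad(j\le k). \tag{S3}
$$

The $m-k\le d$ columns $K_i$ with $i>k$ are independent. So $c$ ranges over a space of dimension $r$, and $\dim L=r+p-k=\ell$. By Cramer's rule, we can choose a $d\times r$ basis matrix $C$ for this space that is rational in $(\Lambda,\Psi)$.

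By (S1) and (S3), the Gram determinant of $L$ and $f(S)$ are rational functions of $\Lambda,\Psi,\Gamma,\Omega$ and the $\alpha_j^{-1}$. It suffices to find one point where both are defined and nonzero.

Set all $\alpha_j^{-1}$ to zero in these formulas, and set rows $k+1,\dots,p$ of $\Gamma$ to zero. Then $L$ is the orthogonal sum of the positive definite space $\operatorname{span}(R_j:j>k)$ and the negative definite space $\operatorname{span}(C^\top\hat U)$. It is therefore nondegenerate. With $\Gamma_{[k]}$ denoting the first $k$ rows of $\Gamma$,

$$S=-\Gamma_{[k]}TC\,(C^\top TC)^{-1}C^\top T\,\Gamma_{[k]}^\top .$$

As $\Gamma_{[k]}$ varies, this takes every negative semidefinite value in $\mathcal V(k,r)$. The polynomial $f$ is nonzero at one of them. ∎

## S2 Proof of Theorem 1

By Lemma S3, we may assume that $L$ is nondegenerate of dimension $\ell$ and is spanned by the $w_j$.

*Part 1.* Each $g\in\mathcal G$ preserves $Q$ on $\mathcal N$. So $gR$ is a frame with the same coefficients on $Z$ as $R$, and Lemma S1 gives $b(A_g)\in\mathcal B$ whenever it is defined.

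Suppose that two frames $R^*,R^{**}\in R+L^p$ give the same effect matrix. For each $j$ there is $c_j\ne0$ such that $R_j^*-c_jR_j^{**}$ has no term in $X$. For $j\le k$, this difference equals $(c_j-1)\alpha_jZ_j$, so (S2) gives

$$R_j^*=R_j^{**}\qquad(j\le k). \tag{S4}$$

For $j>k$ the difference is zero. If both frames are images of $R$ under $\mathcal G$, then $c_j=\pm1$.

Since the $w_j$ span $L$, the frame $gR$ determines $g$. Hence $g\mapsto b(A_g)$ is at most $2^{p-k}$-to-one. Its domain is an open subset of $\mathcal G$ containing the identity, and $\dim\mathcal G=\ell(\ell-1)/2$.

*Part 2.* Since $k-r=m-d$ and $k+r\le m+d$, rigidity of $(m,d)$ implies rigidity of $(k,r)$. For $(m,d)=(3,1)$, the latter pair is $(3,1)$ or $(2,0)$. Generically, Lemma S2 therefore applies to $\Lambda\Lambda^\top$ and, by Lemma S3, to $S$.

Take another parameter value with the same covariance. The matrices $\Lambda^*\Lambda^{*\top}$ and $\Lambda\Lambda^\top$ agree off the diagonal, so they are equal. By Lemma S1, the residual vector $R^*$ is a frame.

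For $j\le k$, multiply $R_j^*$ by $\alpha_j/\alpha_j^*$. For $j>k$, rescale it so that $Q(R_j^*,R_j^*)=\omega_j$. Now $R_j^*-R_j\in L$ for every $j$, so these two residuals have the same component $n_j$ in $L^\perp$. Put $w_j^*=PR_j^*$. Orthogonality of both frames gives

$$
Q(w_i^*,w_j^*)=-Q(n_i,n_j)=Q(w_i,w_j)\qquad(i\ne j). \tag{S5}
$$

The matrix $(Q(w_i^*,w_j^*))_{i,j\le k}$ has rank at most $r$, by the argument preceding Lemma S3. By (S5) and Lemma S2, it equals $S$. The diagonal entries with $j>k$ agree by our scaling. Thus $(w_j)$ and $(w_j^*)$ have the same Gram matrix.

Choose a basis of $L$ among the $w_j$, and define $g$ on this basis by $gw_j=w_j^*$. Then $g$ preserves $Q$, and nondegeneracy makes it invertible. For any other $j$, the vector $gw_j-w_j^*$ is orthogonal to the image of the basis, so it vanishes. Hence $R^*=gR$.

*Part 3.* Consider the map sending $(w_1^*,\dots,w_p^*)\in L^p$ to the off-diagonal entries of its Gram matrix $S^*$. When the $w_j^*$ span $L$, every perturbation has the form $Ew^*$ for a $p\times p$ matrix $E$. The derivative then has the rank of

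$$E\mapsto\operatorname{offdiag}(ES^*+S^*E^\top).$$

This rank is maximal over $\mathcal V(p,d)$ wherever a certain nontrivial polynomial is nonzero. By Lemma S3, the rank is generically constant near $(w_j)$.

By the constant rank theorem, the solutions of (S5) near $(w_j)$ form a manifold of dimension at least $pd-p(p-1)/2$. Each nearby solution gives a frame $(n_j+w_j^*)_j$ whose coefficient matrix on $X$ has no zero diagonal entry. By Lemma S1 and (S4), these frames give distinct elements of $\mathcal B$. Finally, $pd-p(p-1)/2>d(d-1)/2$ is equivalent to $(p-d)^2<p+d$. ∎

## S3 Proof of Corollary 1

By (S3), the line $L$ is spanned by

$$\zeta=t^\top R+\hat U=t^\top(I-B)X .$$

By (S1), $Q(R_j,\zeta)=u_j$ and $Q(\zeta,\zeta)=N$. Thus $S=uu^\top/N$. Under the stated assumptions, the case $s=1$ of Lemma S2 applies to both $\lambda\lambda^\top$ and $S$, so the proofs of Theorem 1(1) and (2) apply.

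The non-identity element of $\mathcal G$ sends $R$ to $R-2u\zeta/N$, which gives (2). Moreover,

$$
\det\Big(I-\frac{2ut^\top}{N}\Big)=1-\frac{2t^\top u}{N}=-\frac{t^\top\Omega t+T}{N}.
$$

If $N\prod_jA^\dagger_{jj}>0$, then $\det(I-B^\dagger)$ and $\det(I-B)$ have opposite signs. A stable matrix $B$ has $\det(I-B)>0$, because $\det(I-xB)\ne0$ for $0\le x\le1$. So $B$ and $B^\dagger$ cannot both be stable. ∎

## S4 Proof of Proposition 1

The matrix $\Delta$ is lower triangular and invertible. Hence

$$L=\{c^\top(K\Delta^{-1}R+\hat U):c\in\mathbb R^d\}$$

has dimension $d$. Let $\mathcal N_j$ consist of the elements of $\mathcal N$ whose coefficients on $Z$ are supported in $F_j\cup\{j\}$. A basis of $\mathcal N_j$ is given by a basis of $L$ together with the $(\Delta^{-1}R)_i$, $i\in F_j\cup\{j\}$.

We claim that generically:

- (a) $L$ is nondegenerate, and Lemma S2 applies to $(Q(w_i,w_j))_{i,j\le q}$;
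- (b) for $j>q$, the only elements of $\mathcal N_j$ orthogonal to $R_1,\dots,R_{j-1}$ are multiples of $R_j$.

Each claim follows from the nonvanishing of suitable rational functions of the parameters, so it suffices to check them at a generic point with diagonal $\Delta$. There Lemma S3 gives (a), and it also shows that any $d$ of the $w_i$ span $L$.

At such a point, an element of $\mathcal N_j$ has the form $w+\sum_{i\in F_j\cup\{j\}}x_iR_i$ with $w\in L$. At least $d$ indices $h<j$ lie outside $F_j$. Orthogonality to these $R_h$ gives $Q(w,w_h)=0$, so $w=0$. Orthogonality to $R_i$ for $i\in F_j$ then gives $x_i=0$. This proves (b).

Since $p\ge q$, the pair $(p,d)$ is rigid, and $\Lambda\Lambda^\top$ is generically identified. The residuals $R^*$ of any equivalent model are therefore a frame. By (a), the argument for Theorem 1(2) applies to the first $q$ equations. It gives $g\in\mathcal G$ with $R_j^*\propto gR_j$ for $j\le q$.

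The group preserves each $\mathcal N_j$. Applying (b) to $g^{-1}R_j^*$, for $j=q+1,\dots,p$ in turn, gives $R_j^*\propto gR_j$ for all $j$. Conversely, Lemma S1 shows that the orbit lies in $\mathcal B$.

Finally, $g$ does not change coefficients on $Z$. Each row of $\Delta^*$ is thus a nonzero multiple of the corresponding row of $\Delta$. ∎

## S5 Proof of Proposition 2

We first run Algorithm 1 on population moments. Changing the sign of $U$ if necessary, take $\lambda_1>0$. Step 1 then returns the true $\lambda$, $K$ and $T$.

The matrix $\Pi=(I-B)^{-1}(\Delta+\gamma K)$ is invertible because $1+t^\top\gamma\ne0$. The vector $D=\Pi^{-1}X-Z$ is uncorrelated with $Z$, so $D_j\in\mathcal N$ and $a(D_j)=0$. Put

$$\zeta_0=K\Pi^{-1}X=KD+\hat U=\frac{\zeta}{1+t^\top\gamma}.$$

Then $a(\zeta_0)=1$, $Q(D_i,D_j)=H_{ij}$, $Q(D_j,\zeta_0)=h_j$ and $Q(\zeta_0,\zeta_0)=N_0\ne0$.

Since $R_j/\alpha_j-D_j\in L$, we can write $\Delta^{-1}R=D+\xi\zeta_0$ for some vector $\xi$. Define

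$$
y_j=Q(R_j/\alpha_j,\zeta_0)=h_j+N_0\xi_j=\frac{u_j}{\alpha_j(1+t^\top\gamma)}\ne0 .
$$

For $i\ne j$, orthogonality of the residuals reads

$$H_{ij}+\xi_ih_j+\xi_jh_i+N_0\xi_i\xi_j=0 .$$

Equivalently, $y_iy_j=h_ih_j-N_0H_{ij}$. Hence $v=\pm y$. One sign in Step 3 gives $\xi$ and the matrix $\Delta^{-1}(I-B)$, whose image under $b$ is $B$. The other gives $\xi-2y/N_0$.

Consider the linear functional $\phi(\eta)=\operatorname{cov}(\eta,\tilde M)-\kappa\,a(\eta)/\lambda_1$ on $\mathcal N$. Step 4 computes $\phi_j^\pm=\phi(D_j+\xi_j^\pm\zeta_0)$. The variable $\tilde M$ is uncorrelated with $\epsilon_x$, $\epsilon_{z,1}$ and $Z_2,\dots,Z_p$. It follows that $\operatorname{cov}(U,\tilde M)=\kappa/\lambda_1$, and that

$$
\phi(R_j)=0,\qquad \phi(\zeta)=\phi(\hat U)=-\frac{\kappa\,(1-K_1\lambda_1)}{\lambda_1}.
$$

Here $1-K_1\lambda_1\ge1-K\lambda=T>0$. So the criterion vanishes for the correct sign. For the wrong sign its norm is $2\|y\|\,|\phi(\zeta_0)/N_0|$, which is at least $c_1|\kappa|$ uniformly over $\Theta$.

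Let $\Sigma$ be the covariance matrix of the observed variables and $M$, and let $\hat\Sigma$ be its sample version. Both criteria and the correctly signed candidate are smooth functions of this matrix near $\Sigma$. By compactness and the moment assumptions, they are Lipschitz on a ball around $\Sigma$, with uniform radius and constant. Also, $|\kappa|$ is uniformly bounded.

Hence, for a small constant $c_2$, the event $\|\hat\Sigma-\Sigma\|\le c_2|\kappa|$ implies that the correct sign is chosen and that $\|\hat B-B\|\le C_1\|\hat\Sigma-\Sigma\|$. The fourth-moment bound gives $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C_2/n$. Two applications of Markov's inequality prove the stated bound.

For a fixed distribution, $\hat B$ equals the correctly signed candidate with probability tending to one. That candidate does not involve $M$, and it is asymptotically normal by the delta method. ∎

## S6 Proof of Theorem 2

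*Lower bounds.* We use the following two-point inequality (Tsybakov, 2009, Lemma 2.6). If two distributions have Kullback–Leibler divergence $\mathcal K$, the two error probabilities of any test between them sum to at least $e^{-\mathcal K}/2$.

Given $V$, the vector $(X,Z)$ is normal. Its covariance $\Sigma_\theta$ is that of model (1) at $\theta$, and its mean is $\tau G_\theta M$, where

$$G_\theta=\begin{pmatrix}(I-B)^{-1}(\Delta\Lambda+\Gamma)\\ \Lambda\end{pmatrix}.$$

If $\Sigma_\theta=\Sigma_{\theta_0}$, the divergence between samples of size $n$ is therefore

$$
\mathcal K=\frac{n\tau^2}{2}\operatorname{tr}\big\{(G_\theta-G_{\theta_0})^\top\Sigma_{\theta_0}^{-1}(G_\theta-G_{\theta_0})\big\}. \tag{S6}
$$

For part 1, we construct a smooth curve of frames $R(x)\in R+L^p$ with $R(0)=R$ and $R'(0)\ne0$. If $d\ge2$, take $R(x)=\exp(xE)R$, with $E\ne0$ in the Lie algebra of $\mathcal G$. The derivative is nonzero because the $w_j$ span $L$. If $p=2$, replace $(w_1,w_2)$ by $(e^xw_1,e^{-x}w_2)$, which preserves (S5).

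For small $x$, Lemma S1 gives a smooth curve $\theta_x$ along which $\Sigma_\theta$ is constant. Its effect matrix satisfies $B'(0)\ne0$. Otherwise, for every $j$, we would have $R_j'(0)=c_j(R_j+\alpha_jZ_j)$ for some $c_j$, and (S2) would force $c_j=0$.

Take $x=n^{-1/2}/\tau_n$. Then (S6) is bounded, while $\|B(x)-B(0)\|\ge c_3x$ for large $n$. Apply the two-point inequality to the test that picks whichever of $B(0)$ and $B(x)$ is nearer to $\check B$. This proves the lower bound in part 1.

For part 2, take $\theta=\theta^\dagger$. If $n^{1/2}\tau_n$ is bounded, then so is (S6), while $B^\dagger\ne B$. Consistency at both points is therefore impossible.

*Upper bound in part 1.* Given $V$, we have $Z\sim N(\tau\Lambda M,\Sigma_Z)$ and $\mathbb E(U\mid Z,V)=KZ+\tau TM$, with $\Sigma_Z$, $K$ and $T$ as in Section S1. Hence

$$
\mathbb E(X\mid Z,V)=\Pi Z+\tau\Xi M,\qquad \Pi=(I-B)^{-1}(\Delta+\Gamma K),\qquad \Xi=(I-B)^{-1}\Gamma T .
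$$

Least squares estimates $\tau\Lambda$, $\Sigma_Z$, $\Pi$ and $\tau\Xi$ with error $O_p(n^{-1/2})$, uniformly near $\theta_0$. Dividing by $\tau$ gives $\Lambda$ and $\Xi$, and hence $K$ and $T$, with error $O_p(n^{-1/2}/\tau)$. The same rate holds for the smooth function

$$B=b\{(\Pi-\Xi T^{-1}K)^{-1}\}.$$

*Upper bound in part 2.* Normalizing the variance of $U$ multiplies $\lambda$ and $\gamma$ by $(1+\tau^2)^{1/2}$, which tends to one. The parameter conditions of Proposition 2 hold at a generic $\theta_0$. They are equivalent to invertibility of $\Pi$ and the nonvanishing of $N_0$ and all $\lambda_j$ and $v_j$. These conditions depend only on the observed covariance, so they also hold at $\theta^\dagger$, and hence on small compact neighbourhoods of both points.

The moment conditions hold uniformly on these neighbourhoods, and direct calculation gives

$$
\kappa=\frac{\tau\lambda_1}{1+(1+\tau^2)\sum_{j>1}\lambda_j^2/\psi_j}.
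$$

Thus $n\kappa^2\to\infty$ uniformly, and Proposition 2 gives the rate $n^{-1/2}$. ∎
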